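\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\dg}{\trianglelefteq}
\begin{document}

\title{Determining the Parameter Advantage of a Broad Class of Hypercomplex-Valued Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Parameter Advantage of Hypercomplex-Valued Networks}
\institute{}
\maketitle

\begin{abstract}
Neural networks on every non-degenerate hypercomplex algebra are universal approximators, so universality cannot tell whether one algebra is better than another, or better than the real numbers. This paper compares algebras by the number of parameters their split ReLU networks need, allowing the competing network any depth and connectivity. We first show that a layer can be reproduced with $t$ trainable weights from a non-degenerate algebra if and only if it is a degeneration of $t$ copies of the product of that algebra. Then, counting all parameters, we determine the exponential rate of exchange between the tensor powers of any two non-degenerate algebras. Against real networks, the saving is governed by the asymptotic rank and the penalty by the asymptotic subrank. In particular, networks on a non-degenerate Clifford algebra of dimension $n$ have penalty $n^{o(1)}$ and maximal saving $n^{\omega/2-1+o(1)}$, where $\omega$ is the exponent of matrix multiplication. They are thus polynomially better than real networks if and only if $\omega>2$. Unconditionally, Cayley--Dickson networks save at most a logarithmic factor, degenerate Clifford networks pay a penalty exponential in the number of null generators, and some non-degenerate algebras save a factor of order $n$ with only a polylogarithmic penalty.
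\end{abstract}

\section{Introduction}

The approximation theory of neural networks grew out of density results such as Cybenko's theorem \cite{cybenko}. Analogous theorems followed for quaternion, hyperbolic, and Clifford-valued networks \cite{arena,bs2000,bs2001}. Vital, Vieira, and Valle unified them through the notion of a non-degenerate hypercomplex algebra \cite{vital,valle}.

The interest in these models rests on a stronger expectation, voiced at the end of \cite{vital}: that they are strictly better than real-valued models. The usual argument counts parameters \cite{parcollet,zhang}. A weight in an algebra of dimension $n$ has $n$ real components but acts as an $n\times n$ matrix, which suggests a saving by a factor $n$. However, this compares a hypercomplex network with just one of its real realizations. A real network of another shape may compute the same function far more cheaply. Conversely, the weight sharing imposed by the algebra may make some real networks expensive to reproduce.

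This work determines both effects. Theorem~\ref{thm:criterion} gives the exact number of trainable weights from a non-degenerate algebra needed to reproduce a given layer. Theorem~\ref{thm:main}, the main result, counts all parameters and gives the rate of exchange between the tensor powers of any two non-degenerate algebras. For the classical families, these results yield the following picture, in which gain and loss are the worst-case factors of Definition~\ref{def:gain}.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
Algebras of dimension $n$ & Gain & Loss\\ \hline
Clifford algebras $C\ell_{p,q}$ & $\;n^{\omega/2-1+o(1)}\;$ & $n^{o(1)}$\\
Cayley--Dickson algebras & $O(\log n)$ & $O(1)$\\
Clifford algebras $C\ell_{p,q,r}$, in any basis\; & $\le n$ & $\;\Omega(e^{r/18}/\log^2 n)$\\
Suitable non-degenerate algebras & $\Theta(n)$ & $O(1)$
\end{tabular}
\end{center}
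The lower bounds hold for almost every choice of weights and against competitors of any depth that are only asked to approximate to arbitrary accuracy. The upper bounds are exact realizations on compact sets.

Section~\ref{sec:review} recalls hypercomplex algebras and bilinear maps, and Section~\ref{sec:lit} collects the earlier results we use. The comparison theorems are proved in Section~\ref{sec:main} and applied to particular algebras in Section~\ref{sec:cases}. Section~\ref{sec:end} contains final comments.

\section{A Brief Review of Hypercomplex Algebras and Bilinear Maps}\label{sec:review}

A hypercomplex algebra $\K$ of dimension $n$ is a real vector space with a basis $\{\ii_0=1,\ii_1,\ldots,\ii_{n-1}\}$ and a bilinear product having $1$ as two-sided identity. Associativity is not assumed. The basis elements are called units, and they identify $\K$ with Euclidean $\R^n$. Write
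\[
xy=\sum_{j=0}^{n-1}B_j(x,y)\,\ii_j .
\]
Following \cite{vital}, $\K$ is \emph{non-degenerate} if all the bilinear forms $B_j$ are non-degenerate. The tensor product of two hypercomplex algebras is a hypercomplex algebra with units $\ii_a\otimes\ii_b$. We write $\K^{\otimes k}$ for the $k$th tensor power.

\begin{example}
We call an algebra \emph{binary} if its units are indexed by $\mathbb{F}_2^k$ and $\ii_a\ii_b=\pm\ii_{a+b}$. Each $B_j$ then has a signed permutation matrix, so binary algebras are non-degenerate. They include the complex numbers $\C$, the hyperbolic numbers $\U$, the tessarines $\C\otimes\U$, and the algebra $\U\otimes\U$ of the Klein four-group. Another is the algebra $\M$ of real $2\times2$ matrices, with units $1,X,Z,XZ$, where $X^2=Z^2=1$ and $XZ=-ZX$.
\end{example}

\begin{example}
The Cayley--Dickson algebras are the binary algebras defined by $\A_0=\R$ and $\A_k=\A_{k-1}^2$, with $(a,b)(c,d)=(ac-\bar db,\,da+b\bar c)$. Here $\bar x=2x_0-x$, and $x_0$ is the real part of $x$. The standard identity $xy+yx=2x_0y+2y_0x-2\langle x,y\rangle$ turns the product into
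\begin{equation}\label{eq:cd}
(a,b)(c,d)=(ac-bd,\,-ad-bc)+2\big(b_0d-\langle b,d\rangle,\;a_0d+d_0a+c_0b-\langle a,d\rangle\big).
\end{equation}
\end{example}

\begin{example}\label{ex:clifford}
The Clifford algebra $C\ell_{p,q,r}$ is the associative algebra on anticommuting generators of which $p$ square to $1$, $q$ to $-1$, and $r$ to $0$. Its units are the ordered products of distinct generators. The algebra $C\ell_{p,q}=C\ell_{p,q,0}$ is binary, and it is a tensor power of $\M$ up to a bounded factor.

To see this, write $\ii_a^2=(-1)^{\chi(a)}$ and $\ii_a\ii_b=(-1)^{\beta(a,b)}\ii_b\ii_a$. Then $\chi$ is a quadratic form over $\mathbb{F}_2$ with polar form $\beta(a,b)=(\sum a_l)(\sum b_l)+\sum a_lb_l$, whose radical has dimension at most one. By the Witt decomposition, $\mathbb{F}_2^{p+q}$ is an orthogonal sum of $h$ hyperbolic planes and a subspace of dimension at most three. The summands give commuting subalgebras, and each plane gives a copy of $\M$. Hence, up to the order and the signs of the units,
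\begin{equation}\label{eq:clifford}
C\ell_{p,q}=\M^{\otimes h}\otimes\mathbb{E},\qquad \dim\mathbb{E}\le8 .
\end{equation}
\end{example}

We identify an algebra with its product, viewed as a bilinear map. Let $T$ and $S$ be bilinear maps between finite-dimensional real spaces. We say that $T$ is a \emph{restriction} of $S$, written $T\le S$, if
\[
T(w,x)=\Lambda_3\,S(\Lambda_1w,\Lambda_2x)
\]
for some linear maps $\Lambda_1,\Lambda_2,\Lambda_3$. It is a \emph{degeneration} of $S$, written $T\dg S$, if it is a limit of restrictions of $S$. The direct sum of $t$ copies of $S$ is denoted by $tS$. Thus $t\R$ is the componentwise product on $\R^t$. The \emph{border rank} of $T$ is the least $t$ with $T\dg t\R$.

For $T\ne0$, let $t_k$ be the least $t$ with $T^{\otimes k}\le t\K^{\otimes k}$. It is finite because $\R\le\K$, and $t_{k+l}\le t_kt_l$. We may therefore define
\begin{equation}\label{eq:lambda}
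\lambda(T,\K)=\lim_{k\to\infty}t_k^{1/k}\ \ge 1 .
\end{equation}
The \emph{asymptotic rank} of $T$ is $\widetilde R(T)=\lambda(T,\R)$. Its \emph{asymptotic subrank} is $\widetilde Q(T)=\lim_k\max\{t:t\R\le T^{\otimes k}\}^{1/k}$.

\section{Some Results from the Literature}\label{sec:lit}

\subsection{Hypercomplex-valued networks}

A split activation function applies a real function to each component. On a non-degenerate algebra, networks with one hidden layer and the split ReLU are dense in the continuous functions on every compact set. This was stated in \cite{vital} and proved in \cite{valle}. For complex networks, Voigtlaender characterized the universal activation functions \cite{voigt}. These theorems do not compare network sizes across algebras.

Fast multiplication algorithms are known for particular algebras. Clifford products reduce to matrix products \cite{wlod}, and Lemley recently gave a quasilinear algorithm for Cayley--Dickson products \cite{lemley}. The upper bounds on the gain of these two families are essentially translations of those facts. Our contribution lies in the lower bounds for networks, the simulations \emph{by} hypercomplex networks, and the general theorems in which the two meet.

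\subsection{Bilinear complexity}

Let $\mathcal X$ be the set of non-negative functions $F$ on bilinear maps that are monotone under $\le$, additive under direct sums, multiplicative under tensor products, and satisfy $F(\R)=1$.

\begin{theorem}[Strassen \cite{strassen88}]\label{thm:strassen}
For non-zero $T$ and $S$, we have $F(T)\le F(S)$ for all $F\in\mathcal X$ if and only if $T^{\otimes k}\le 2^{o(k)}S^{\otimes k}$. Moreover, $\widetilde R(T)=\max_FF(T)$ and $\widetilde Q(T)=\min_FF(T)$. The matrix algebra satisfies $\widetilde R(\M)=2^\omega$ and $\widetilde Q(\M)=4$.
\end{theorem}

Here $\omega\ge2$ is the exponent of matrix multiplication, which is the same over $\R$ and $\C$ \cite[Ch.~15]{bcs}. Whether $\omega=2$ is open. It is known that $\omega<2.372$ \cite{alman}, and a recent preprint gives $\omega\le9/4$ \cite{openai}.

For $\dim\K=n$, Theorem~\ref{thm:strassen} implies
\begin{equation}\label{eq:dual}
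\lambda(T,\K)=\max\Big\{1,\ \sup_{F\in\mathcal X}\frac{F(T)}{F(\K)}\Big\},
\qquad\text{so}\qquad
\lambda(n\R,\K)=\frac{n}{\widetilde Q(\K)} .
\end{equation}
Indeed, call the maximum $\mu$. Applying $F$ to $T^{\otimes k}\le t_k\K^{\otimes k}$ gives $\lambda\ge\mu$. Applying the theorem to $T^{\otimes j}$ and $\lceil\mu^j\rceil\K^{\otimes j}$ gives $\lambda^j\le\lceil\mu^j\rceil$ for all $j$.

The \emph{slice rank} of $T$ is the least sum of the codimensions of three subspaces on whose product the form $\langle T(w,x),y\rangle$ vanishes. It is subadditive under direct sums and does not increase under degeneration, and the slice rank of $t\R$ is $t$ \cite{tao}.

\subsection{Tame geometry}

A continuous function $\phi:\R\to\R$ is \emph{tame} if it is definable in an o-minimal expansion of the real field. The ReLU is tame, and so are the logistic function and $\tanh$ \cite{wilkie}. For the ReLU, one may read ``semialgebraic'' for ``definable''. Sets described by first-order formulas in definable data are definable, and the following facts hold \cite{vdd}.
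\begin{description}
\item[(T1)] A definable set with empty interior is nowhere dense and has measure zero.
\item[(T2)] A definable family of non-empty sets has a definable choice function.
\item[(T3)] A definable function of one variable is $C^2$ outside a finite set and has one-sided limits in $[-\infty,\infty]$.
\item[(T4)] Let $\Omega$ be a non-empty definable open set, and take finitely many definable functions on, and subsets of, $\Omega\times(0,1)$. There are a ball $\Omega'\subset\Omega$ and $\epsilon_0>0$ such that the functions are $C^2$ on $\Omega'\times(0,\epsilon_0)$, and each subset contains or misses this set.
\end{description}
Fact (T4) is $C^2$ cell decomposition, applied to the lowest cell over an open cell of $\Omega$. We also need the real form of Bini's interpolation lemma \cite{bini}.

\begin{lemma}\label{lem:bini}
If $T\dg S$, there is an integer $D$ such that $T^{\otimes j}\le(jD+1)S^{\otimes j}$ for all $j$.
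\end{lemma}
\begin{proof}
By (T2), there are semialgebraic maps $\Lambda_i(\epsilon)$ giving restrictions $T_\epsilon$ of $S$ that tend to $T$ as $\epsilon\to0^+$. Their entries have Puiseux expansions. Substitute a power of $\epsilon$ for $\epsilon$ and truncate the series at a high order. The entries become Laurent polynomials, and the limit is unchanged. Hence $T_\epsilon$ is a polynomial in $\epsilon$, of some degree $D$, with constant term $T$. By Lagrange interpolation, $T^{\otimes j}$ is a linear combination of $jD+1$ maps $T_\epsilon^{\otimes j}$ with $\epsilon\ne0$. Each of them is a restriction of $S^{\otimes j}$. \qed
\end{proof}

\section{Comparison Theorems for Hypercomplex-Valued Neural Networks}\label{sec:main}

Unless stated otherwise, the activation function is the split ReLU, denoted by $\psi$. Logarithms are in base two.

\subsection{Size, Gain, and Loss}

\begin{definition}[$\K$-network]
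A $\K$-network is a finite directed acyclic graph with a weight $w_e\in\K$ on each edge. Some of its sources are inputs. Every other node $v$ is a neuron, which has a bias $\theta_v\in\K$ and computes
\[
z_v=\theta_v+\sum_{e=(u,v)}w_ea_u,\qquad a_v=\psi(z_v)\ \text{(activated)}\quad\text{or}\quad a_v=z_v\ \text{(linear)}.
\]
The network computes a map $\R^d\to\R^{d'}$ by placing the arguments in distinct components of the inputs, setting the other input components to zero, and reading $d'$ distinct components of its nodes. Its \emph{size} is $\dim\K$ times the total number of nodes and edges. Its \emph{architecture} consists of all these data except the weights and biases.
\end{definition}

Hidden linear neurons are only a convenience. On a compact set, they can be replaced by activated neurons with large biases.

We denote by $C_\K(f)$ the least $s$ such that $f$ can be approximated to any accuracy, on any compact set, by $\K$-networks of size at most $s$. A \emph{real MLP} of depth $L\ge1$ is an $\R$-network with layers $0,\ldots,L$, inputs in the first, outputs in the last, and edges only between consecutive layers. It need not be fully connected.

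\begin{definition}[Exchange Factor, Gain, and Loss]\label{def:gain}
The exchange factor from $\HH$ to $\K$ is
\[
E(\HH,\K)=\sup\left\{\frac{C_\K(\Net)}{\operatorname{size}(\Net)}:\ \Net\text{ is an $\HH$-network}\right\}.
\]
If $\dim\K=n$, the gain of $\K$ is $\gamma(\K)=E(\K,\R)$, and its loss is
\[
\ell(\K)=\sup\left\{\frac{C_\K(\Net)}{(s+nL)\log^2(s+n)}:\ \Net\text{ is a real MLP of size $s$ and depth $L$}\right\}.
\]
\end{definition}

The gain is the largest factor that $\K$ can save over the best real network. Expanding each weight into a matrix gives $\gamma(\K)\le n$. The loss is the largest penalty for using $\K$, apart from a logarithmic allowance for moving data between components. The term $nL$ allows one hypercomplex neuron per layer, and it is at most $s$ when the layers have average size at least $n$.

We say that a family of algebras of unbounded dimension is \emph{strictly better than the reals} if $\ell\le n^{o(1)}$ and, for some $\delta>0$, $\gamma\ge n^\delta$ for all large $n$.

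\subsection{An Exact Criterion for Trainable Weights}

A bilinear map $T(w,x)$ describes a layer with weight vector $w$ and input $x$. We first count only those weights of a competing network that must change with $w$.

\begin{definition}\label{def:train}
Let $W$ be a ball of weight vectors. An architecture with $t$ marked edges \emph{reproduces $T$ on $W$ with $t$ trainable weights} if, for each $\epsilon>0$, the unmarked weights can be fixed so that the following holds. For every $w\in W$, some choice of the marked weights and of all the biases gives $|\Net(x)-T(w,x)|\le\epsilon$ for $|x|\le1$.
\end{definition}

The next lemma is the source of all our lower bounds. Reading a bilinear algorithm from the second-order terms of a computation goes back to Strassen \cite{strassen73}, and products with a preprocessed factor were studied by Winograd \cite{winograd}. Here the computation is non-smooth and approximate, and its parameters may be unbounded and depend on $w$ in any way.

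\begin{lemma}\label{lem:lower}
Let $\K$ be any hypercomplex algebra of dimension $n$. Suppose an architecture over $\K$, with $\nu$ neurons activated by the split version of a tame function $\phi$, reproduces $T$ on a ball with $t$ trainable weights. Then $T\dg t\K\oplus(n\nu)\R$. If $\phi$ is the ReLU, then $T\dg t\K$.
\end{lemma}
\begin{proof}
By (T2), we may take the unmarked weights to be definable functions of $\epsilon$, and then the marked weights and the biases to be definable functions of $(w,\epsilon)$. All the $z_v$ and $a_v$, and the output $f$, become definable functions of $(w,x,\epsilon)$. Let $\Sigma$ be a finite set outside which $\phi$ is $C^2$, with $\Sigma=\{0\}$ for the ReLU. By (T4), there are a ball $\Omega$ of pairs $(w,x)$ and $\epsilon_0>0$ such that, on $\Omega\times(0,\epsilon_0)$, all these functions are $C^2$, $|f-T|\le\epsilon$, and each component $z_{v,j}$ either is constant or avoids $\Sigma$.

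We claim that the second derivatives of $f$ converge to those of $T$ at some point. Let $g$ be a definable $C^1$ function on $\Omega\times(0,\epsilon_0)$ that tends to zero pointwise as $\epsilon\to0$, and let $\partial$ be a partial derivative in $(w,x)$. By (T3), $\lim_{\epsilon\to0}\partial g$ exists at every point of $\Omega$. The set where it is positive is covered by the relatively closed sets
\[
\{(w,x)\in\Omega:\ \partial g(w,x,\epsilon)\ge1/m\ \text{ for all }\epsilon<\epsilon_0/m\},\qquad m=1,2,\ldots
\]
Each has empty interior, by the mean value theorem and $g\to0$. The same applies to negative limits. Thus the set where $\partial g\to0$ is definable and not meager, so it contains a ball by (T1). Apply this finitely many times, shrinking $\Omega$, first to the components of $f-T$ and then to their first derivatives. The claim follows.

At the point so obtained, let $\partial_\eta$ and $\partial_\xi$ denote derivatives in $w$ and $x$ along directions $\eta$ and $\xi$. The bilinear maps $T_\epsilon(\eta,\xi)=\partial_\eta\partial_\xi f$ tend to $T$. Weights and biases do not depend on $x$, so
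\begin{align*}
\partial_\eta\partial_\xi z_v&=\sum_{e=(u,v)}w_e\,(\partial_\eta\partial_\xi a_u)+\sum_{e=(u,v)}(\partial_\eta w_e)(\partial_\xi a_u),\\
\partial_\eta\partial_\xi a_{v,j}&=\phi'(z_{v,j})\,\partial_\eta\partial_\xi z_{v,j}+\phi''(z_{v,j})\,(\partial_\eta z_{v,j})(\partial_\xi z_{v,j}).
\end{align*}
The second identity concerns activated neurons, and its right side is read as zero if $z_{v,j}$ is constant. The mixed derivative vanishes at the inputs, and $\partial_\eta w_e=0$ on unmarked edges.

By induction along the graph, $T_\epsilon(\eta,\xi)$ is the image, under a linear map independent of $\eta$ and $\xi$, of the $t$ products $(\partial_\eta w_e)(\partial_\xi a_u)$ in $\K$ and the $n\nu$ real products $(\partial_\eta z_{v,j})(\partial_\xi z_{v,j})$. Hence $T_\epsilon\le t\K\oplus(n\nu)\R$. For the ReLU we have $\phi''=0$, and the real products do not occur. \qed
\end{proof}

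\begin{corollary}\label{cor:ae}
For almost every $w$,
\[
C_\K\big(T(w,\cdot)\big)\ \ge\ \dim\K\cdot\min\{t:\ T\dg t\K\}.
\]
When $\K=\R$, this remains true with any tame activation function in place of the ReLU.
\end{corollary}
\begin{proof}
There are finitely many architectures of smaller size. If the bound fails at $w$, one of them approximates $T(w,\cdot)$ on the unit ball to every accuracy. For each architecture, the set of such $w$ is definable. By Lemma~\ref{lem:lower} with all edges marked, it contains no ball; for $\K=\R$, note that $t+\nu$ is at most the size. By (T1), it has measure zero. \qed
\end{proof}

For the converse, call a diagonal matrix $\Pi$ with entries in $\{0,1\}$ a \emph{mask}. If $\theta$ has components $\rho$ where $\Pi$ has a one and $-\rho$ elsewhere, then
\begin{equation}\label{eq:mask}
\Pi x=\psi(x+\theta)-\psi(\theta)\qquad\text{for }|x|\le\rho .
\end{equation}
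Silencing components through the bias is also the device behind the theorem of \cite{vital,valle}. Let $\Pi_0$ be the mask that keeps the real part. If $\K$ is non-degenerate, the $j$th component of a linear map $\Lambda:\K\to\K$ equals $B_0(y_j,\cdot)$ for some $y_j\in\K$. Therefore
\begin{equation}\label{eq:linear}
\Lambda x=\sum_{j=0}^{n-1}\ii_j\,\Pi_0(y_jx).
\end{equation}

\begin{theorem}\label{thm:criterion}
Let $\K$ be a non-degenerate hypercomplex algebra and $T$ a bilinear map. Some architecture over $\K$ reproduces $T$ on the unit ball with $t$ trainable weights if and only if $T\dg t\K$.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:lower}. For sufficiency, given $\epsilon$, choose $\Lambda_1,\Lambda_2,\Lambda_3$ defining a restriction of $t\K$ within $\epsilon$ of $T$ for $|w|,|x|\le1$. Realize $\Lambda_2$ and $\Lambda_3$ block by block through \eqref{eq:mask} and \eqref{eq:linear}, and join them by $t$ marked edges carrying $\Lambda_1w$. The graph does not depend on $\epsilon$, and the unmarked weights do not depend on $w$. \qed
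\end{proof}

\begin{example}
One weight of an algebra is worth exactly as many trainable real weights as the border rank of the algebra. This is two for $\U$, three for $\C$, and seven or eight for the quaternions, rather than sixteen. The upper bounds come from $\U\cong2\R$, Gauss's method, and \cite{howell}. For the last two lower bounds, invertibility of $T(w,\cdot)$ on $\R^n$ for all $w\neq0$ is an open condition. It fails for restrictions of $(2n-2)\R$, because some $w\ne0$ annihilates $n-1$ of the products.
\end{example}

\begin{example}
One complex weight cannot replace one hyperbolic weight, nor conversely. Indeed, the discriminant of the quadratic form $w\mapsto\det T(w,\cdot)$ is non-positive for all degenerations of $\C$ and non-negative for all degenerations of $\U$. It is non-zero for $\C$ and $\U$ themselves.
\end{example}

\subsection{Routing with Split Activation Functions}

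Theorem~\ref{thm:criterion} does not charge for unmarked weights. To account for them, we must move data between components without wasting the other components of a neuron. We adapt the packing technique used by Gentry, Halevi, and Smart in homomorphic encryption \cite{ghs}, with \eqref{eq:mask} in the role of their selection operation.

In this subsection, $\A$ has dimension $m=b^k\ge2$. It is either the $k$th tensor power of a non-degenerate algebra of dimension $b$, or a binary algebra, in which case $b=2$. Implied constants depend only on $b$. For $P=b^\kappa\ge m$, identify $\R^P$ with $\A^{P/m}$. A coordinate is then a word of $\kappa$ digits, whose leading digits select a node and whose last $k$ digits select a component.

A map on $\R^P$ has \emph{cost} $c$ if, on each compact set, an $\A$-network of size at most $cP$ computes it exactly with this placement of inputs and outputs. Costs add under composition and, up to $O(1)$ per term, under real linear combinations. Masks have cost $O(1)$ by \eqref{eq:mask}, and so do diagonal sign matrices.

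\begin{lemma}\label{lem:routing}
The following hold on $\R^P$.
\begin{enumerate}
\item[(a)] A $b\times b$ matrix acting on one digit has cost $O(1)$.
\item[(b)] A partial permutation matrix has cost $O(\log P)$.
\item[(c)] A matrix with at most $P$ non-zero entries factors as $G_2\Delta G_1$, where $G_1$ and $G_2$ have cost $O(\log^2P)$, and $\Delta$ is diagonal and consists of those entries and zeros.
\item[(d)] If every diagonal $m\times m$ matrix has cost at most $c$, then $\ell(\A)=O(1+c/\log^2m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a digit that selects the node, use real weights. For a component digit of a tensor power, apply \eqref{eq:linear} in that factor: multiplication by $1\otimes\cdots\otimes y\otimes\cdots\otimes1$ acts on that factor alone, and $\Pi_0$ in that factor is a mask. In a binary algebra, multiplication by a suitable unit flips the given digit up to signs. Correcting the signs and masking yields the four matrix units on that digit.

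(b) By the rearrangeability of Bene\v{s} networks \cite{benes}, a permutation of the words is a product of $2\kappa-1$ permutations, each altering only one digit position. Such a factor equals $\sum_{a,a'}e_{a'a}\Pi_{aa'}$. Here $e_{a'a}$ is a matrix unit on that digit, and the mask $\Pi_{aa'}$ selects the words whose digit goes from $a$ to $a'$. Each factor thus has cost $O(1)$. A partial permutation is a permutation times a mask.

(c) Assign a coordinate to each non-zero entry. Let $G_1$ copy the $j$th input to all coordinates assigned to column $j$, and let $G_2$ add up the coordinates assigned to each row. To compute $G_1$, first move each input to one of its destinations, if it has any, by a partial permutation. Then double the number of filled destinations of every input until all are filled. This takes at most $\lceil\log P\rceil$ rounds, each of which is the identity plus a partial permutation. The transpose of $G_2$ has the same form as $G_1$, so $G_2$ has the transposed factorization.

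(d) Take a real MLP of size $s$ and depth $L$. Let $s_l$ count the nodes of layers $l-1$ and $l$ and the edges between them, so that $\sum s_l\le2s$. Let $P_l\le b(s_l+m)$ be the least power of $b$ that is at least $\max\{s_l,m\}$. Store the values of each layer in the first coordinates, padding with zeros. By (c), the $l$th weight matrix has cost $O(\log^2P_l)+c$ on $\R^{P_l}$. The biases and the activation of a subset of the coordinates have cost $O(1)$. The total size is $O\big((s+mL)(\log^2(s+m)+c)\big)$. \qed
\end{proof}

\subsection{The Rate of Exchange Between Two Algebras}

For tensor powers, the unmarked weights turn out to be negligible on the exponential scale.

\begin{theorem}\label{thm:layer}
Let $\K$ be non-degenerate of dimension $n$. Let $T$ be a bilinear map such that $T(w,\cdot):\R^d\to\R^d$ is invertible for some $w$, and put $\lambda=\lambda(T,\K)$. Then
\[
(\lambda n)^k\ \le\ C_{\K^{\otimes k}}\big(T^{\otimes k}(w,\cdot)\big)\ \le\ (\lambda n)^k\,2^{o(k)} .
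\]
The lower bound holds for almost every $w$. The upper bound holds uniformly in $w$, by exact realizations on compact sets with input and output in the first $d^k$ coordinates.
\end{theorem}
\begin{proof}
If $T^{\otimes k}\dg t\K^{\otimes k}$, Lemma~\ref{lem:bini} gives $t_{kj}\le(jD+1)t^j$ for all $j$, whence $t\ge\lambda^k$. Corollary~\ref{cor:ae} yields the lower bound.

For the upper bound, note that invertibility forces $t_in^i\ge d^i$ for all $i$, where $t_0=1$. Fix $j$ and write $k=jq+r$ with $0\le r<j$. Tensoring $q$ copies of the restriction $T^{\otimes j}\le t_j\K^{\otimes j}$ with $T^{\otimes r}\le t_r\K^{\otimes r}$ gives
\[
T^{\otimes k}\le t\,\K^{\otimes k},\qquad t=t_j^q\,t_r .
\]
Up to a permutation of coordinates, the maps $\Lambda_2$ and $\Lambda_3$ of this restriction are Kronecker products of $q+1$ matrices from a finite list depending on $j$. As in Yates's algorithm, apply the Kronecker factors one at a time. Since $t_in^i\ge d^i$, every step is a matrix with at most $tn^k$ rows and columns. For a constant $c_j\ge1$ independent of $k$, it has at most $c_jtn^k$ non-zero entries, taking at most $c_j$ distinct values.

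Suppose $n\ge2$, and let $P$ be the least power of $n$ with $P\ge c_jtn^k$. A diagonal matrix with $c_j$ distinct non-zero values is a combination of $c_j$ masks. By Lemma~\ref{lem:routing}, each step and each permutation has cost $O_j(k^2)$. Between $\Lambda_2$ and $\Lambda_3$ we place $t$ edges with weights $\Lambda_1w$. The total size is $O_j(k^3t_j^{k/j}n^k)$. If $n=1$, the steps are already real networks, and the same bound holds. As $j$ is arbitrary, \eqref{eq:lambda} completes the proof. \qed
\end{proof}

This applies, for instance, to dense layers: for $T(w,x)=wx$ with $w\in\HH^{c\times c}$ and $x\in\HH^c$, the map $T^{\otimes k}$ is the dense layer of width $c^k$ over $\HH^{\otimes k}$. We can now state the main result, which concerns all networks at once.

\begin{theorem}\label{thm:main}
Let $\K$ be a non-degenerate hypercomplex algebra of dimension $n$, and let $\HH$ be any hypercomplex algebra of dimension $n'$. Then
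\begin{equation}\label{eq:main}
\lim_{k\to\infty}E\big(\HH^{\otimes k},\K^{\otimes k}\big)^{1/k}=\frac{n}{n'}\,\max\Big\{1,\ \sup_{F\in\mathcal X}\frac{F(\HH)}{F(\K)}\Big\}.
\end{equation}
Moreover, if $n\ge2$, the gain and the loss satisfy
\begin{equation}\label{eq:gainloss}
\lim_{k\to\infty}\gamma\big(\K^{\otimes k}\big)^{1/k}=\frac{\widetilde R(\K)}{n}
\qquad\text{and}\qquad
\lim_{k\to\infty}\ell\big(\K^{\otimes k}\big)^{1/k}=\frac{n}{\widetilde Q(\K)} .
\end{equation}
\end{theorem}
\begin{proof}
Put $\lambda=\lambda(\HH,\K)$, and recall that $\lambda\ge1$ and $\lambda n\ge n'$. Given an $\HH^{\otimes k}$-network, store the components of each node in $\lceil(n'/n)^k\rceil$ nodes over $\K^{\otimes k}$. These have size at most $2(\lambda n)^k$. Sums, biases, and split activations act componentwise, so they carry over. Replace each edge by the network of Theorem~\ref{thm:layer} for $T=\HH$. This gives $E\le(\lambda n/n')^k2^{o(k)}$.

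Conversely, the network $x\mapsto wx$ has size $3(n')^k$, so Theorem~\ref{thm:layer} gives $E\ge(\lambda n/n')^k/3$. With \eqref{eq:dual}, this proves \eqref{eq:main}. The formula for the gain is the case of the pair $(\K,\R)$.

For the loss, take $T=n\R$ and put $\mu=\lambda(n\R,\K)=n/\widetilde Q(\K)$. The maps $T^{\otimes k}(w,\cdot)$ are the diagonal matrices of order $n^k$. They have cost $\mu^k2^{o(k)}$ by Theorem~\ref{thm:layer}, so $\ell\le\mu^k2^{o(k)}$ by Lemma~\ref{lem:routing}(d). They are also real MLPs of size $3n^k$ and depth one. The lower bound of Theorem~\ref{thm:layer} then gives $\ell\ge\mu^k/(4\log^2(4n^k))$. \qed
\end{proof}

Thus, for non-degenerate algebras of equal dimension, networks on the powers of $\K$ reproduce those on the powers of $\HH$ with subexponential overhead exactly when $\HH$ lies below $\K$ in Strassen's asymptotic order.

\begin{corollary}\label{cor:arc}
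Every non-degenerate algebra satisfies $\gamma(\K^{\otimes k})\le2^{o(k)}$ if and only if the asymptotic rank conjecture holds over $\R$, that is, $\widetilde R(T)\le d$ for all bilinear maps $T:\R^d\times\R^d\to\R^d$.
\end{corollary}
\begin{proof}
The conjecture implies the bound by \eqref{eq:gainloss}. Conversely, let $\widetilde R(T)>d$, and choose $j$ with $\widetilde R(T)^j>2D+2$, where $D=d^j$. Define an algebra $\K$ of dimension $2D+2$ whose structure constants with all three indices in $\{1,\ldots,D\}$ are those of $T^{\otimes j}$. Up to sign, $\det B_c$ is the principal minor obtained by deleting the indices $0$ and $c$. This minor has order at least $2D$, and only a principal block of order at most $D$ is prescribed. The other entries can therefore be chosen, independently for each $c$, to make it non-zero. Then $\K$ is non-degenerate and $\widetilde R(\K)>\dim\K$. \qed
\end{proof}

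\section{Consequences for Particular Algebras}\label{sec:cases}

From now on, $n$ is the dimension of the algebra under discussion.

\subsection{Clifford-valued case}

\begin{theorem}\label{thm:clifford}
Uniformly in the signature, as $n=2^{p+q}\to\infty$,
\[
\gamma(C\ell_{p,q})=n^{\omega/2-1+o(1)}\qquad\text{and}\qquad\ell(C\ell_{p,q})=n^{o(1)} .
\]
Hence the non-degenerate Clifford algebras are strictly better than the reals if and only if $\omega>2$.
\end{theorem}
\begin{proof}
For $\A=\M^{\otimes h}$, the two estimates follow from Theorems~\ref{thm:strassen} and~\ref{thm:main}. By \eqref{eq:clifford}, it suffices to show that networks over $\A$ and over $C\ell_{p,q}$ reproduce each other with bounded overhead.

Since $\psi(0)=0$, an $\A$-network is an $(\A\otimes\mathbb E)$-network with values in $\A\otimes1$. Conversely, expanding in the units of $\mathbb E$ replaces a node over $\A\otimes\mathbb E$ by at most $8$ nodes over $\A$, and an edge by at most $64$ edges. Reordering the units has no effect. Changing their signs by a diagonal matrix $S$ replaces $\psi(z)$ by $S\psi(Sz)$ and applies $S$ to inputs and outputs. By \eqref{eq:mask}, this takes boundedly many nodes and edges per node. \qed
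\end{proof}

The gain is therefore $O(n^{0.186})$ by \cite{alman}, and at most $n^{1/8+o(1)}$ given \cite{openai}. Both are far below the factor $n$ suggested by counting matrix entries.

\subsection{Degenerate Clifford-valued case}

Degeneracy depends on the basis, and a change of basis can remove it \cite{valle}. The following penalty holds in every basis. The degree count in its proof is the one familiar from the cap set problem; see \cite{blasiak}.

\begin{theorem}\label{thm:degenerate}
Let $\K$ be $C\ell_{p,q,r}$, with the split ReLU taken in any basis. Almost every diagonal $P\times P$ matrix $\Delta$, which is a real MLP of size $3P$, satisfies $C_\K(\Delta)\ge Pe^{r/18}/3$.
\end{theorem}
\begin{proof}
Grade the standard units by the number of null generators they contain. By Hoeffding's inequality, at most $ne^{-r/18}$ units have degree at most $r/3$, and the same holds for degree above $2r/3$. A product of two units of degree above $r/3$ is zero or has degree above $2r/3$. Hence the slice rank of $\K$, which does not depend on the basis, is at most $3ne^{-r/18}$. If $P\R\dg t\K$, it follows that $P\le3tne^{-r/18}$. Now apply Corollary~\ref{cor:ae}. \qed
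\end{proof}

Taking $P=n$ gives the bound on the loss displayed in the introduction.

\subsection{Cayley--Dickson-valued case}

\begin{theorem}\label{thm:cd}
For $k\ge1$, the algebras $\U^{\otimes k}$ and the Cayley--Dickson algebras $\A_k$ have gain $O(\log n)$ and loss $O(1)$.
\end{theorem}
\begin{proof}
The Walsh--Hadamard matrix is a product of $k$ matrices acting on one digit each. It conjugates the multiplication operators of $\U^{\otimes k}$ onto the set of all diagonal matrices. So every multiplication operator has a real network of size $O(nk)$, and every diagonal matrix has cost $O(k)$ by Lemma~\ref{lem:routing}(a). With Lemma~\ref{lem:routing}(d), this settles $\U^{\otimes k}$.

For the gain of $\A_k$ we use quasilinear multiplication, which is due to Lemley \cite{lemley}; here is a short derivation. Extend scalars to $\C$. The first term of \eqref{eq:cd} is recovered from the two products $(a\pm\sqrt{-1}\,b)(c\pm\sqrt{-1}\,d)$, and the second takes $O(2^k)$ operations. Multiplication by a fixed element thus has a complex linear network of size $s_k\le2s_{k-1}+O(2^k)$, and hence a real one of size $O(nk)$.

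For the loss we may assume $k\ge3$, since a diagonal matrix of bounded order is a combination of boundedly many masks. View $\A_k$ as the space of $2^{k-2}$-tuples of quaternions. Let $V_1,V_2,V_3$ consist of the tuples of real multiples of $\ii_1,\ii_2,\ii_3$, respectively. On $V_1\times V_2$ the second term of \eqref{eq:cd} vanishes. By induction from $k=2$, the product $V_1\times V_2\to V_3$ is the product of $\C^{\otimes(k-2)}$, up to the signs of the output coordinates.

If $u_1,\ldots,u_{k-2}$ are the imaginary generators of $\C^{\otimes(k-2)}$, the elements $u_1u_l$ with $l\ge2$ generate a copy of $\U^{\otimes(k-3)}$ spanned by signed units. Therefore a multiplication in $\U^{\otimes(k-3)}$ is one multiplication in $\A_k$ between two signed partial permutations. By the first paragraph and Lemma~\ref{lem:routing}, a diagonal block of order $n/8$ has cost $O(k)$. Eight such blocks give any diagonal matrix, and Lemma~\ref{lem:routing}(d) applies. \qed
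\end{proof}

\subsection{Algebras attaining the full gain}

\begin{theorem}\label{thm:generic}
Almost every multiplication table of dimension $n$ defines a non-degenerate algebra with $\gamma\ge(n-1)^2/(9n)$. Moreover, for every $n=2^k\ge4$, there is a non-degenerate algebra with $\gamma\ge n/24$ and $\ell=O(1)$. These latter algebras are strictly better than the reals, by the largest possible order of magnitude.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:ae}, $3n\gamma$ is at least the border rank. The bilinear maps $\R^a\times\R^b\to\R^c$ of border rank at most $t$ form a semialgebraic set of dimension at most $t(a+b+c)$. Thus almost every such map has border rank at least $abc/(a+b+c)$. The products of the imaginary units form an arbitrary map with $(a,b,c)=(n-1,n-1,n)$, which gives the first bound. Each $\det B_j$ is a polynomial in the table that does not vanish for the group algebra of a cyclic group, so non-degeneracy holds almost everywhere.

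For the second assertion, start from $\U^{\otimes k}$. Keep the products within the subalgebra $\U^{\otimes(k-1)}\otimes1$, and let all other products of imaginary units vary freely. Almost every algebra in this family is non-degenerate, because $\U^{\otimes k}$ is. The products of the $n/2$ units outside the subalgebra form an arbitrary map with $(a,b,c)=(n/2,n/2,n)$, so the border rank is at least $n^2/8$ almost everywhere. Finally, a network over the subalgebra is a network of twice the size over the whole algebra. Theorem~\ref{thm:cd} gives $\ell=O(1)$. \qed
\end{proof}

This advantage is not an effect of leaving the multiplication table uncounted. By Theorem~\ref{thm:criterion}, a real architecture needs $n^2/8$ trainable weights to reproduce one weight of such an algebra, however many fixed weights it has.

\section{Concluding Remarks}\label{sec:end}

Non-degeneracy was introduced in \cite{vital} as a sufficient condition for universal approximation. We have shown that it also makes the comparison of algebras a question about their products as bilinear maps. The basis in which the activation splits affects neither the number of trainable weights nor the exponential rate of exchange, as long as the algebra is non-degenerate in that basis. The main consequences are the following.
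\begin{enumerate}
\item Hypercomplex networks can be strictly better than real networks of any depth, by a factor proportional to the dimension.
\item Neither the Cayley--Dickson algebras nor the non-degenerate Clifford algebras achieve this factor. The former save at most a logarithmic factor, and the latter save a power of the dimension exactly when $\omega>2$. A polynomial saving for the tensor powers of any algebra would refute the asymptotic rank conjecture over $\R$.
\item Restoring universality by a change of basis does not restore efficiency. Null generators impose an exponential penalty in every basis.
\end{enumerate}
These results concern representation and say nothing about training. The lower bounds apply to approximation with arbitrary accuracy, and the simulations increase the depth. The rates of exchange at a prescribed accuracy or a prescribed depth are not determined here.

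\end{document}
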